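# Constant Extra Ranger Effort Suffices for Community-Participated Patrol with Diverse Villagers and No Marginal Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Villagers who patrol alongside professional rangers differ in skill, and this makes optimal patrol planning NP-hard. This paper bounds the extra ranger effort needed to match the optimum in polynomial time. Suppose that villager effectiveness lies in $[\alpha,\beta]$ for a fixed $\alpha>0$, and that at the optimum every target needs either no coverage or coverage at least $2\beta$. Then extra ranger coverage $O(\log\Lambda)$ in total suffices, where $\Lambda$ measures the gaps and clusters among the effectiveness values. For evenly spread values this is a constant, whatever the number of targets. It is also constant in expectation for independent values whose densities are bounded above and below, even if the payoffs are chosen afterwards. Without extra effort, the problem remains NP-hard for constant $\Lambda$. The proof equips a fractional plan with switches that later cancel its rounding errors at all scales.

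## 1 Introduction

Conservation agencies increasingly combine two kinds of patrollers. Rangers can spread their effort over many targets, whereas a villager is posted to one target for the season. Wu et al. (2024) model this as a Stackelberg security game, RACPP, and solve it in polynomial time when villagers are interchangeable. They also prove NP-hardness when each villager has their own effectiveness, and give no algorithm for that case.

The model suggests a way around the hardness. Ranger effort is divisible, so rangers can fill the small shortfalls left by an imperfect placement of villagers. How much extra effort does an efficient planner need in order to do as well as an optimal one? When effectiveness is bounded below, standard rounding of the configuration linear program loses $O(\log m)$ coverage with $m$ villagers, a constant for each of $\log m$ scales. In the closely related bin packing problem, it was shown in 2026 that no constant loss is achievable in general unless P = NP.

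This paper shows that the losses need not accumulate when skills are diverse. For effectiveness in $[\alpha,\beta]$ with $\alpha$ fixed, the extra coverage is $O(\log\Lambda)$, plus $2\beta$ for each *marginal* target, meaning one that needs positive coverage below $2\beta$ (Theorem 1). The parameter $\Lambda$ depends only on the villagers. It is constant for evenly spread values, and constant in expectation under natural random models (Corollary 3). The payoffs are otherwise arbitrary. The same theorem gives constant additive error for extensible bin packing under the corresponding assumptions (Corollary 4).

The idea is to repair the rounding errors. A *switch* is a pair of targets with two interchangeable teams, whose requirements differ by a second difference at one scale. The main step shows that switches can be installed at almost all scales and locations for a total price of $O(\log\Lambda)$.

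The result does not settle the worst case. Since $\Lambda$ can be of order $m$, for example when all villagers are nearly identical, the general bound is still $O(\log m)$. Whether a constant suffices for arbitrary values and demands remains open.

## 2 Related Work

Resource augmentation has been used for other security games by Jalota, Ostrovsky and Pavone (2024). Minimizing total shortfall is equivalent to extensible bin packing, which has approximation schemes (Coffman and Lueker 2006; Levin 2019). Buchem et al. (2020) obtain a small additive error per machine for a bounded number of distinct target loads. For a fixed accuracy, these guarantees allow a total error linear in the number of targets.

The closest rounding results concern bin packing. Karmarkar and Karp (1982) introduced iterated grouping, which loses $O(\log m)$ when bins hold boundedly many items. Hoberg and Rothvoss (2017) obtained a logarithmic loss in general. Newman, Neiman and Nikolov (2012) showed that rounding within the support of the fractional solution can require a logarithmic loss. OpenAI (2026) and Doron-Arad (2026) ruled out any constant loss, and arXiv:2612.24601 gives an integrality gap of order $\sqrt{\log m/\log\log m}$. These lower bounds count extra bins on worst-case sizes. The algorithm below leaves the support and is charged for total shortfall. I know of no earlier constant bound under the present assumptions.

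Several tools are borrowed. Installing switches in advance follows the absorbing method of Rödl, Ruciński and Szemerédi (2006). The rounding step is in the style of Beck and Fiala (1981). Lemma 1 uses a Carleson-type stopping time and the iteration of Rubio de Francia (1984). Lemma 2 is an improvement-of-flatness argument in the spirit of Campanato (1963) and Dorronsoro (1985).

## 3 Problem Formulation

There are $n$ targets, $r^{\mathrm p}$ units of ranger effort with effectiveness $e^{\mathrm p}>0$, and $m$ villagers. Villager $t$ has effectiveness $e_t\in[\alpha,\beta]$, where $0<\alpha<\beta\le1$. All data are rational. Write $e(S)=\sum_{t\in S}e_t$.

A *profile* gives each target $i$ an effort $p_i\ge0$ and a set $S_i$ of villagers, with the sets disjoint. It is *valid* if $\sum_ip_i\le r^{\mathrm p}$. Coverage and utilities are
$$c_i=\min(1,e^{\mathrm p}p_i+e(S_i)),\qquad U^{\mathrm a}_i=R^{\mathrm a}_i(1-c_i)+P^{\mathrm a}_ic_i,\qquad U^{\mathrm d}_i=R^{\mathrm d}_ic_i+P^{\mathrm d}_i(1-c_i),$$
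with $R^{\mathrm a}_i>P^{\mathrm a}_i$ and $R^{\mathrm d}_i\ge P^{\mathrm d}_i$. The attacker best responds and breaks ties in the defender's favor.

**Definition 1.** The *level* of a profile is $u=\max_iU^{\mathrm a}_i$. The *demand* of target $i$ at level $u$ is
$$d_i(u)=\max\{0,(R^{\mathrm a}_i-u)/(R^{\mathrm a}_i-P^{\mathrm a}_i)\}.$$
The target is *marginal* if $0<d_i(u)<2\beta$.

**Definition 2.** The *position* of villager $t$ is $s_t=(e_t-\alpha)/(\beta-\alpha)$. The positions cut $[0,1]$ into gaps of lengths $\gamma_0,\dots,\gamma_m$. The *irregularity* is
$$\Lambda=2+m\sum_i\gamma_i^2+\frac1m\,\bigl|\{(t,t'):|s_t-s_{t'}|\le1/m\}\bigr|.$$

Always $2\le\Lambda\le2m+2$. Put $H=\log\Lambda$ and $k=\max(3,\lceil1/\alpha\rceil)$. Logarithms are binary. Implicit constants and the degrees of polynomials depend only on $k$.

## 4 An Algorithm for RACPP with Villager-Specific Effectiveness

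**Theorem 1.** *Fix $\alpha>0$. A deterministic polynomial-time algorithm, given an instance and an integer $q\ge0$, computes a profile with ranger effort at most*
$$r^{\mathrm p}+\frac{O(\log\Lambda)+2\beta q}{e^{\mathrm p}}.$$
*Its defender utility is at least that of every valid profile with at most $q$ marginal targets.*

In particular, if $e^{\mathrm p}\ge\alpha$, $\Lambda=O(1)$, and some optimal profile has no marginal target, then constantly many extra rangers suffice. This section states the steps. All proofs are in Appendix A.

### 4.1 Linear Program Formulation

For demands $d_i\in[0,1]$, no target needs more than $k$ villagers. The least total shortfall is therefore at least
$$\mathrm{LP}(d)=\min\Bigl\{\sum_{i,S}x_{i,S}\,(d_i-e(S))^+:\ x\ge0,\ \sum_Sx_{i,S}=1\ \forall i,\ \sum_{i,\,S\ni t}x_{i,S}\le1\ \forall t\Bigr\},$$
where $|S|\le k$. This program has polynomial size.

**Theorem 2.** *Fix $\alpha>0$. If every demand is $0$ or lies in $[2\beta,1]$, one can find in polynomial time disjoint sets $S_i$ with $\sum_i(d_i-e(S_i))^+\le\mathrm{LP}(d)+O(\log\Lambda)$.*

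Sort the targets of positive demand and pair consecutive ones. Each pair is a *unit*, whose demand is the smaller of its two demands. Rangers cover the differences and any unpaired target, at total cost at most $2$.

A *tuple* of a unit is a list of at most $k$ points of $[0,1]$, read as positions of hypothetical villagers. Its *cost* is its shortfall against the unit's demand. The assumption on the demands has one use:

> **(C)** For a given unit and tuple size, the cost is a nonincreasing function of the sum of the points. For sizes at most two, it is affine with slope in $[-1,0]$.

An optimal LP solution gives weights $\mu_\sigma$ on tuples of actual villagers, totalling $2$ in each unit. Put the unused fractions of villagers, as one-point tuples, into additional units of demand $0$, padding with the empty tuple. Every villager now has total weight exactly $1$.

An *option* of a unit is a pair of its tuples. A *solution* $x$ gives each unit a probability distribution on options. Let $\operatorname{cost}(x)$ be its expected total cost and $\nu_x$ its expected counting measure of points. Define
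$$\operatorname{err}(x)=|\nu_x([0,1])-m|+\int_0^1\bigl|\nu_x((z,1])-|\{t:s_t>z\}|\bigr|\,dz.$$
Giving $(\sigma,\sigma)$ weight $\mu_\sigma/2$ defines a solution $x^0$ with cost at most $\mathrm{LP}(d)$ and error $0$. The goal is an integral solution with $\operatorname{cost}+\operatorname{err}\le\mathrm{LP}(d)+O(H)$.

### 4.2 Locating the Regular Scales

Let $J=\lceil\log m\rceil$ and $\rho_j=2^{-j}$. A *cell* of level $j\in\{0,\dots,J\}$ is a dyadic subinterval of $[0,1]$ of length $\rho_j$. Cells are half-open, except that the last one is closed. Write $I_j(z)$ for the level-$j$ cell containing $z$. A cell is *adjacent* to its parent, its children, and its two horizontal neighbors.

Let $g_t$ be $1/m$ plus the lengths of the two gaps next to $s_t$. For nonempty $\sigma$ set $w_\sigma=\max_{t\in\sigma}g_t$, and define
$$\Theta=\sum_\sigma\mu_\sigma w_\sigma\sum_{t\in\sigma}\delta_{s_t},\qquad P(I)=\Theta(I)/|I|.$$
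The total mass of $\Theta$ lies in $[1,3k]$. If a cell contains a villager, the gaps next to its villagers cover it, so $P(I)\ge1$.

Fix a constant $\tau\in(0,1/5]$, chosen in Lemma 2. The *tree* with top cell $R$ consists of the descendants reachable from $R$ through cells with $|P(I)/P(R)-1|\le\tau$. An *exit* is a cell outside the tree whose parent is in it. Start with $R=[0,1]$, and make every nonempty exit a new top. The trees partition the nonempty cells.

The next lemma assigns each cell a number that is small when the density is nearly constant around it. It is also small only if the same holds around the teammates of most of its villagers. Put $B=30+2k$.

**Lemma 1.** *One can compute $V(I)\in(0,1]$ for all cells with the following properties.*

1. *$\sum_I\max(\Theta(I),|I|)\,V(I)=O(H)$, and $\sum_{\text{exits }E}|E|\,P(\operatorname{parent}E)=O(H)$.*
2. *$V(I)\le BV(I')$ for adjacent cells, and $V(I)\ge2^{j-J}$ at level $j$.*
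3. *If $V(I)<1$, then $I$ touches neither $0$ nor $1$, and $I$ and all adjacent cells lie in one tree.*
4. *Define $v(\sigma,j)=\max\{\min(1,w_\sigma/\rho_j),\ \max_{t\in\sigma}V(I_j(s_t))\}$. For a nonempty level-$j$ cell $I$, the average of $v(\sigma,j)$ over pairs $(\sigma,t)$ with $t\in\sigma$ and $s_t\in I$, weighted by $\mu_\sigma w_\sigma$, is at most $BV(I)$.*

### 4.3 Installing Switches

Pad each nonempty tuple to $k_\sigma=\max(3,|\sigma|)$ coordinates with virtual ones, which count toward neither the cost nor $\nu_x$. A *perturbation* is a vector $h\in\mathbb R^{k_\sigma}$ with sum zero. By (C), the cost of $\sigma+h$ is affine in $h$. We extend it affinely if points leave $[0,1]$.

Let $h^{(j)}$ be the random perturbation $(\zeta_1-\zeta_2,\dots,\zeta_{k_\sigma}-\zeta_1)$, with independent $\zeta_i$ uniform on $[0,\rho_j]$. Each coordinate has the triangular density $K_j$ on $[-\rho_j,\rho_j]$. Fix an integer $b$ with $2^b\ge8k$.

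Installation is analyzed by duality, with a $1$-Lipschitz price function $y:\mathbb R\to\mathbb R$. Define
$$\pi(\sigma)=\operatorname{cost}(\sigma)+\sum_{z\in\sigma}y(z),\qquad G_{\sigma,j}=\frac{\pi(\sigma+h^{(j-b)})-\pi(\sigma)}{\rho_j},$$
$$D_jy(z)=\frac{y(z+\rho_j)-2y(z)+y(z-\rho_j)}{\rho_j},\qquad U(I)=\frac1{|I|}\int_{3I}|D_jy|.$$
Here $I$ has level $j$, and $3I$ is the concentric interval of three times its length. The quantities $G_{\sigma,j}$, $D_jy$ and $U(I)$ are all $O(1)$.

Lemma 2 says that prices must be nearly affine at regular scales unless tuples can profit from small perturbations. The factor $V^{-\kappa}$ is what will pay for growing numbers of switches.

**Lemma 2.** *There are constants $\tau,v_0>0$ and $\kappa\in(0,1/2]$ with the following property. Put $\lambda_{\sigma,j}=\mu_\sigma w_\sigma v(\sigma,j)^{-\kappa}$ and*
$$\mathcal U=\sum_I\Theta(I)V(I)^{-\kappa}U(I),\qquad\mathcal E=\sum_{\sigma,j}\lambda_{\sigma,j}\,\mathbb E|G_{\sigma,j}|,\qquad\mathcal G=\sum_{v(\sigma,j)<v_0}\lambda_{\sigma,j}\,\mathbb E(-G_{\sigma,j})^+.$$
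*Then $\mathcal U+\mathcal E=O(\mathcal G+H)$ for every $1$-Lipschitz $y$. Moreover, if $v(\sigma,j)<v_0$, then all cells of level $j$ within distance $2^{b+1}\rho_j$ of a point of $\sigma$ lie in that point's tree, and this neighborhood lies in $[0,1]$.*

Choose a *shift* $\xi\in[0,1)$ that is a multiple of $\rho_J$. A *site* is a pair $(z,j)$ with $0\le j\le J$ and $z\in\xi+\rho_j\mathbb Z$ within distance $\rho_j$ of $[0,1]$. Put $V(z,j)=V(I_j(z))$ if $z\in[0,1]$, and $V(z,j)=1$ otherwise. For a cell or site write $L=\lceil\log(2/V)\rceil$.

Take a tuple $\sigma$ with a point $a$ in $I_j(z)$, listed first. Form $\sigma^z$ by moving $a$ to $z$ and adding $(a-z)/(k_\sigma-1)$ to each other coordinate. Let
$$h'=(\rho_j,-\rho_j,0,0,\dots),\qquad h''=(-\rho_j,0,\rho_j,0,\dots).$$
The *switch* at $(z,j)$ anchored at $(\sigma,a)$ has two *states*, the options
$$(\sigma^z+h',\ \sigma^z+h'')\qquad\text{and}\qquad(\sigma^z,\ \sigma^z+h'+h'').$$
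They have equal cost, and their counting measures differ by exactly $\delta_{z+\rho_j}-2\delta_z+\delta_{z-\rho_j}$. Each switch option is labelled with its site and state.

**Lemma 3.** *For every constant $A$ there is a constant $v_1\in(0,1)$ such that the following holds. Call a site calm if $V(z,j)<v_1$. In polynomial time one can find a shift and a solution $x$ with $\operatorname{cost}(x)+\operatorname{err}(x)\le\mathrm{LP}(d)+O(H)$ in which every calm site has weight at least $A\,L(z,j)$ in each state.*

### 4.4 Rounding and Cancelling

Iterated rounding creates an error at every scale. It can be arranged that the error at site $(z,j)$ has size $O(L(z,j))$, apart from a remainder of total size $O(H)$. The installed switches can then cancel it.

**Lemma 4.** *If the constant $A$ is large enough, a solution as in Lemma 3 can be made integral in polynomial time, increasing $\operatorname{cost}+\operatorname{err}$ by $O(H)$.*

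**Algorithm 1: Covering demands with switches**

1. Solve $\mathrm{LP}(d)$, form the units, and compute $V$.
2. For every shift, install switches by solving a linear program, and keep the best solution (Lemma 3).
3. Round the solution, then flip switches from coarse levels to fine ones (Lemma 4).
4. Match the chosen points to the villagers in decreasing order, and let rangers cover the remaining shortfalls.

## 5 Extensions for Practical Constraints

**Randomly perturbed skills.** A worst-case list of skills is unlikely to survive natural variation. The following model is in the spirit of smoothed analysis (Spielman and Teng 2004).

**Corollary 3.** *Suppose the positions are independent, each has density at most $\varphi$, and the average of the densities is at least $1/\varphi$ throughout $[0,1]$. Then the term $O(\log\Lambda)$ in Theorems 1 and 2 has expectation $O(\log(3+4\varphi))$. This holds even if the payoffs or demands are chosen after the positions are drawn.*

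**Overtime.** The same algorithm minimizes the total amount by which bins overflow.

**Corollary 4.** *Fix $\alpha>0$. For item sizes in $[\alpha,\beta]$ and bin capacities in $[2\beta,1]$, the minimum total overflow can be approximated in polynomial time within an additive $O(\log\Lambda)$.*

**No extra rangers.** The assumptions do not make the exact problem easy.

**Theorem 5.** *Matching the best valid profile without marginal targets, using no extra ranger effort, is NP-hard even for zero-sum games with $[\alpha,\beta]=[1/5,3/10]$ and $\Lambda=O(1)$.*

The proofs are in Appendix B.

## A Missing Proofs in Section 4

### A.1 Proof of Lemma 1

**Entropy bounds.** We have $\sum_\sigma\mu_\sigma w_\sigma^2\le\sum_tg_t^2=O(\Lambda/m)$. Jensen's inequality gives
$$\sum_\sigma\mu_\sigma w_\sigma\log(2mw_\sigma)=O(H).\tag{1}$$
Likewise, the empty cells of all levels have total length $O(\sum_i\gamma_i\log(2+m\gamma_i))=O(H)$.

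Let $W_t=\sum_{\sigma\ni t}\mu_\sigma w_\sigma$, and let $n_t$ count the villagers in $I_J(s_t)$. Then $\sum_tW_t^2=O(\Lambda/m)$ by convexity, and $\sum_tn_t\le\Lambda m$. Hölder's inequality, used twice, gives
$$\sum_{I\text{ of level }J}\Theta(I)P(I)^{1/3}\le(2m)^{1/3}\sum_tn_t^{1/3}W_t^{4/3}=O(\Lambda).$$
By Jensen's inequality, $\sum_{I\text{ of level }J}\Theta(I)\ln P(I)=O(H)$.

**Trees.** Let $\psi(p)=p\ln p$. The exits and level-$J$ cells of a tree partition its top $R$. Summing over this partition,
$$\sum|I|\psi(P(I))-|R|\psi(P(R))=\sum|I|\Bigl(P(I)\ln\frac{P(I)}{P(R)}-P(I)+P(R)\Bigr).$$
Each term on the right is nonnegative. For an exit it is $\Omega(|I|(P(I)+P(R)))$. Summed over all trees, the left side telescopes to $O(H)$. This proves the second half of property 1, and also $\sum_{\text{tops}}\Theta(R)=O(H)$.

Call a tree cell a *boundary cell* if it has level $J$, touches $0$ or $1$, or is adjacent to a cell outside its tree. Such a cell has level $J$, is the top, is the parent of an exit, or shares an endpoint with a top or exit at least as long. The lengths of the cells sharing a given endpoint form a geometric series. Hence boundary cells have total $\Theta$-mass $O(H)$.

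**Construction of $V$.** For a nonempty level-$j$ cell $I$, write $\operatorname{avg}_I$ for the average in property 4. Define
$$f_0(I)=\mathbf 1[I\text{ is a boundary cell}]+\operatorname{avg}_I\min(1,w_\sigma/\rho_j),$$
$$(Tf)(I)=\sum_{I'\text{ adjacent, same tree}}f(I')+\operatorname{avg}_I\sum_{t'\in\sigma}f(I_j(s_{t'})).$$
Use the norm $\|f\|=\sum_I\Theta(I)|f(I)|$. By (1) and the preceding paragraph, $\|f_0\|=O(H)$.

A cell has at most five adjacent cells, and the masses of adjacent cells in one tree differ by a factor of at most three. Thus $\|T\|\le15+k=B/2$. The linear system $f=f_0+Tf/B$ therefore has a nonnegative solution with $\|f\|=O(H)$, and $f_0+Tf\le Bf$.

Set $V=\min(1,f)$ on nonempty cells and $V=1$ on empty ones. Property 1 follows, since nonempty cells have $|I|\le\Theta(I)$. Property 4 follows from $f_0+Tf\le Bf$. So does the first half of property 2 within a tree. For other adjacent pairs, both values are $1$. The second half follows from $w_\sigma\ge1/m\ge\rho_J$. Property 3 holds because boundary cells have $V=1$. ∎

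### A.2 Proof of Lemma 2

Let $r\ge b$ be a large integer, fixed at the end. Put $D=2^{r+b+3}$, $\tau=2^{-r}$ and $v_0=B^{-D}$. Choose $\kappa$ so that $(4^{r+1}B^{D+1})^\kappa\le1+2^{-r}$. In particular $B^\kappa\le\sqrt2$. In this proof, $\lesssim$ and $O(2^{-r})$ hide constants independent of $r$.

If $V(I)<v_0$, then all cells within $D$ adjacency steps of $I$ have $V<1$ and lie in one tree. This proves the last assertion of the lemma.

**Step 1: $\mathcal U\lesssim\mathcal E$.** Fix a point $a$ of $\sigma$, listed first, and take $h',h''$ as in Section 4.3. For every perturbation $h$, all other coordinates and the affine cost cancel in
$$\pi(\sigma+h+h')+\pi(\sigma+h+h'')-\pi(\sigma+h)-\pi(\sigma+h+h'+h'')=\rho_jD_jy(a+h_1).$$

The density of $h^{(j-b)}$, in its first $k_\sigma-1$ coordinates, is $(R-\omega)^+/R^{k_\sigma}$. Here $R=2^b\rho_j$, and $\omega$ is the range of the partial sums of $h$. This density is therefore $\gtrsim\rho_j^{1-k_\sigma}$ on $\|h\|_\infty\le4\rho_j$. Averaging the identity over $\|h\|_\infty\le3\rho_j$ gives $U(I_j(a))\lesssim\mathbb E|G_{\sigma,j}|$.

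Let $\lambda_j=\sum_\sigma\lambda_{\sigma,j}\sum_{t\in\sigma}\delta_{s_t}$. For a level-$j$ cell $I$, property 4 and Jensen's inequality give the lower bound in
$$\Theta(I)(BV(I))^{-\kappa}\le\lambda_j(I)\le\Theta(I)V(I)^{-\kappa},\tag{2}$$
and $v\ge V$ gives the upper bound. Hence $\mathcal U\lesssim\mathcal E$.

**Step 2: expansion by scales.** Properties 1 and 4 give
$$\sum_{\sigma,j}\mu_\sigma w_\sigma v(\sigma,j)=O(H).\tag{3}$$
So pairs with $v(\sigma,j)\ge v_0$ have total $\lambda$-weight $O(H)$. Since $|G|=G+2(-G)^+$,
$$\mathcal E\le\mathcal D+2\mathcal G+O(H),\qquad\text{where }\mathcal D=\sum_{\sigma,j}\lambda_{\sigma,j}\,\mathbb EG_{\sigma,j}.$$

Put $y_i=K_i*y$. The refinement identity for triangular densities reads
$$y_{i-1}-y_i=\tfrac14\rho_i\,K_i*D_iy.\tag{4}$$
The affine cost contributes zero in expectation, so $\rho_j\mathbb EG_{\sigma,j}=\sum_{z\in\sigma}(y_{j-b}-y)(z)$. With $f_{j,s}=K_{j+s}*\lambda_j$, we obtain
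$$\mathcal D=\frac14\sum_j\sum_{s>-b}2^{-s}\int D_{j+s}y\cdot f_{j,s}.$$

**Step 3: terms with $s>r$.** If $j+s\le J$, property 2 gives $\lambda_j(I')\le B^{\kappa s}\Theta(I')V(I')^{-\kappa}$ for cells $I'$ of level $j+s$. The corresponding integrals, summed over $j$, are $\lesssim B^{\kappa s}\mathcal U$.

There are at most $s$ levels $j$ with $j+s>J$. At these levels $V\ge2^{-s}$, so each integral is $\lesssim2^{\kappa s}$. All terms with $s>r$ thus contribute $\lesssim2^{-r/2}\mathcal U+1$.

**Step 4: terms with $-b<s\le r$.** Write $i=j+s$ and $f=f_{j,s}$. Define the symmetric probability measure
$$\Phi=4^{-r}\sum_{|a|<2^r}(2^r-|a|)\,\delta_{a\rho_i}.$$
Telescoping gives $\Phi*D_iy=2^{-r}D_{i-r}y$. Therefore
$$\int D_iy\cdot f=\int D_iy\cdot(f-\Phi*f)+2^{-r}\int D_{i-r}y\cdot f.\tag{5}$$

Call $z\in[0,1]$ *regular* if $I=I_j(z)$ has $V(I)<v_0$. For regular $z$, consider a cell $I'$ of level $j+2r$ within distance $2^{r+b+2}\rho_j$ of $z$. Its density is $(1+O(2^{-r}))P(I)$.

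Every pair $(\sigma,t)$ with $s_t\in I'$ has $v(\sigma,j)\ge B^{-D}V(I)$. Property 4, applied to the level-$j$ ancestor of $I'$, bounds their average $v(\sigma,j)$ by $4^{r+1}B^{D+1}V(I)$. Jensen's inequality and the choice of $\kappa$ now give
$$\lambda_j(I')=(1+O(2^{-r}))\,P(I)V(I)^{-\kappa}|I'|.$$
The kernel $K_i$ is at least $2^r$ times as wide as these cells. Hence $f(z)$ and $\Phi*f(z)$ both equal $(1+O(2^{-r}))P(I)V(I)^{-\kappa}$.

The quantity $PV^{-\kappa}$ changes by a bounded factor between the cells containing $z$ at levels $j$, $i$ and $i-r$. For fixed $s$, regular points therefore contribute $\lesssim2^{-r}\mathcal U$ to the sum of (5) over $j$.

The mass of $f+\Phi*f$ at all other real points comes from cells within $D$ steps of a cell with $V\ge v_0$. These cells have $V\ge v_0^2$. By (2) and property 1, their contribution over all $j$ is $O(H)$.

**Conclusion.** Summing over $s$ gives $\mathcal D\le C_12^{-r/2}\mathcal U+O(H)$, and Step 1 gives $\mathcal U\le C_0\mathcal E$. Neither $C_0$ nor $C_1$ depends on $r$. Choose $r$ with $C_0C_12^{-r/2}\le1/2$. Then $\mathcal E\le4\mathcal G+O(H)$, which proves the lemma. ∎

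### A.3 Proof of Lemma 3

**Switch weights.** Choose $v_1<v_0/(2B)$. Each cell $I$ with $V(I)<v_1$ contains exactly one site $(z,j)$ of its level. By property 4, the pairs $(\sigma,t)$ in $I$ with $v(\sigma,j)\le2BV(I)$ carry at least $\Theta(I)/2\ge\rho_j/2$ of its mass.

For each such pair, give each state of its switch the weight
$$2A\,L(I)\,\mu_\sigma w_\sigma/\rho_j,$$
taken from the option $(\sigma,\sigma)$. Each state at the site receives at least $AL(I)$ in total. These weights do not depend on $\xi$.

For the pairs used, $w_\sigma/\rho_j\le v(\sigma,j)\le2Bv_1$ and $L(I)=O(\log(2/v(\sigma,j)))$. The total taken from $(\sigma,\sigma)$ is at most a constant times
$$\mu_\sigma\sum_{j:\,w_\sigma/\rho_j\le2Bv_1}(w_\sigma/\rho_j)\log(2\rho_j/w_\sigma).$$
This is at most $\mu_\sigma/4$ once $v_1$ is small enough.

**Compensating moves.** For each pair with $v(\sigma,j)<v_0$, allow weight to move from $(\sigma,\sigma)$ to options $(\sigma+h,\sigma+h)$. The moved weight may be any measure on $h$ dominated by $\varepsilon_0\lambda_{\sigma,j}/\rho_j$ times the law of $h^{(j-b)}$. The total taken from $(\sigma,\sigma)$ is at most
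$$\varepsilon_0\mu_\sigma\sum_{j:\,w_\sigma<\rho_j}(w_\sigma/\rho_j)^{1-\kappa}\le\mu_\sigma/4$$
for a small constant $\varepsilon_0$. By Lemma 2, all new points lie in $[0,1]$.

These changes preserve the total mass of $\nu_x$. Thus $\operatorname{err}(x)$ is the maximum of $\int y\,d(\nu_x-\nu_{x^0})$ over $1$-Lipschitz $y$ with $y(0)=0$, a compact convex set on $[0,1]$.

We use the minimax theorem (Sion 1958): infimum and supremum may be exchanged for a separately continuous biaffine function on two convex sets, one of which is compact. For fixed $y$, the best choice of moves keeps exactly those that lower $\pi$. Hence the infimum of $\operatorname{cost}(x)+\operatorname{err}(x)-\operatorname{cost}(x^0)$ over the moves is
$$\sup_y\bigl(\mathcal S(y)-2\varepsilon_0\mathcal G\bigr),\tag{6}$$
where $\mathcal S(y)$ is the change in expected total $\pi$ caused by the switches.

**The price of a switch.** A tuple $\sigma'$ of a level-$j$ switch differs from its anchor $\sigma$ by at most $2\rho_j$ in each coordinate. The law of $\sigma'-\sigma+h^{(j)}$ is therefore dominated by a constant times the law of $h^{(j-b)}$. Comparing $\pi(\sigma')$ with $\mathbb E\pi(\sigma'+h^{(j)})$ gives
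$$|\pi(\sigma')-\pi(\sigma)|\le O(\rho_j)\,\mathbb E|G_{\sigma,j}|+\sum_{z\in\sigma'}|y-y_j|(z).\tag{7}$$

For all constants $C,\varepsilon>0$ there is $C'$ such that
$$C\log^2(2/v)\le\varepsilon v^{-\kappa}+C'v\qquad(0<v\le1).\tag{8}$$
By (3) and (8), the first terms of (7), summed over all switches, are at most $\varepsilon\mathcal E+O(H)$.

For the second terms, let $\omega_j$ be the weighted counting measure of the points of level-$j$ switches. Each point comes from an anchor point within distance $2\rho_j$, in the same tree. Thus $\omega_j(I)=O(P(I)L(I))$ for cells $I$ of level $j$.

Now choose $\xi$ uniformly at random. Every point of a switch is then uniform on an arithmetic progression of length $\Omega(\rho_j)$ and step at most $\rho_J$. Consequently, if $I'$ lies $s$ levels below a level-$j$ cell $I$,
$$\omega_j(I')=O\bigl(P(I)(L(I')+s)\bigr),\qquad\mathbb E_\xi\,\omega_j(I')=O\bigl(2^{-s}P(I)(L(I')+s)\bigr).\tag{9}$$

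By (4),
$$|y-y_j|(z)\le\sum_{j<i\le J}\rho_iU(I_i(z))+O(\rho_J).$$
The last term contributes $O(1)$ in total, because $\omega_j$ has mass $O(2^j(1+J-j))$ by property 2.

Follow the cells $I_i(z)$ down from level $j$. If they leave the tree through an exit $E$, all remaining terms sum to $O(|E|)$. Exits have $V=1$. By (9) and property 1, the expected total of these tails is $O(H)$.

It remains to consider terms $|I'|U(I')\omega_j(I')$, where $I'$ lies $s$ levels below level $j$ within one tree.

- For $s\le2\log(1/V(I'))$, the masses $\omega_j(I')$ sum to $O(P(I')L(I')^2)$. By (8), these terms total at most $\varepsilon\mathcal U+O(H)$.
- For larger $s$, the masses have expected sum $O(P(I')V(I'))$. Using $U=O(1)$, these terms have expected total $O(H)$.

We have shown that
$$\mathcal S(y)\le\varepsilon(\mathcal U+\mathcal E)+O(H)+X(\xi),$$
where $X$ is independent of $y$ and $\mathbb E_\xi X=O(H)$. Choose $\varepsilon$ small enough for Lemma 2 to bound the first term by $2\varepsilon_0\mathcal G+O(H)$. Then (6) is $O(H)$ for some shift.

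**Computation.** Round the points of the moved tuples up to multiples of $\rho_J$. This does not increase the cost, and it increases the error by at most $m\rho_J\le1$. So it suffices to fix the switch weights and minimize $\operatorname{cost}+\operatorname{err}$ over the options $(\sigma,\sigma)$ with $\sigma$ an original or a grid tuple. This is a linear program of polynomial size. There are fewer than $2m$ shifts to try. ∎

### A.4 Proof of Lemma 4

Define
$$\Delta_j=\rho_j\sum_zV(z,j),\qquad Q_\ell=2^\ell\sum_j2^{-|j-\ell|/2}\Delta_j,$$
where the first sum runs over the level-$j$ sites. Property 1 gives $\sum_\ell\rho_\ell Q_\ell=O(H)$. Also $Q_0\ge1$, $Q_J\ge m$, and $\sqrt2\le Q_{\ell+1}/Q_\ell\le2\sqrt2$.

Call an option *alive* if its weight lies strictly between $0$ and $1$, and let $N$ count the alive options. Each unit with an alive option has at least two. So the unit constraints on alive options number at most $N/2$.

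Below, to *move to a vertex* means to change only alive weights, preserve the unit constraints and the listed quantities, and reach a vertex without increasing the cost. Afterwards, the number of alive options is at most the number of constraints.

**Initial step.** Move to a vertex preserving the mass in each level-$J$ cell and the weight of each state at each site. The error increases by at most $m\rho_J\le1$, and now $N=O(m)$.

**Rounds.** Fix a large constant $K$. While $N\ge KQ_0$, let $\ell\le J$ be largest with $KQ_\ell\le N$. Then $N=\Theta(Q_\ell)$.

Let $T_{z,j}(s)=(\rho_j-|s-z|)^+$. Call a site *protected* if $j\le\ell$ and $V(z,j)\ge2^{-(\ell-j)/2}$. There are at most $Q_\ell$ protected sites. Move to a vertex preserving:

1. the weight of each full group of $40k$ consecutive points, in the sorted list of points of alive options;
2. the weight of each full group of $20$ consecutive alive switch options, listed by site and state;
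3. at each protected site, $\int T_{z,j}\,d\nu_x$ and the weights of both states;
4. the mass and first moment of $\nu_x$.

There are at most $N/2+N/20+N/20+3Q_\ell+2\le3N/4$ constraints. Hence each value of $\ell$ is used in $O(1)$ rounds.

When $N<KQ_0=O(H)$, choose any positive-weight option in each remaining fractional unit. This increases $\operatorname{cost}+\operatorname{err}$ by $O(H)$.

**The accumulated error.** Let $\nu$ be the change of $\nu_x$ in one round, and put $\Gamma(z)=\int(s-z)^+d\nu(s)$. By constraint 4, $\Gamma$ vanishes outside $[0,1]$. Its derivative is minus the change in the tail count, so $|\Gamma'|\le40k$ by constraint 1.

Let $\Gamma_\ell$ be the piecewise linear interpolant of $\Gamma$ on $\xi+\rho_\ell\mathbb Z$. Since $\nu$ has total variation $O(N)$, we have $\|\Gamma'-\Gamma_\ell'\|_1=O(\rho_\ell Q_\ell)$. These remainders sum to $O(H)$ over all rounds.

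Refining the interpolant one level at a time expresses $\Gamma_\ell$ as a sum of the functions $T_{z,j}$ with $j\le\ell$. Each coefficient is either zero or $-\frac1{2\rho_j}\int T_{z,j}\,d\nu$. It is $O(1)$, and it vanishes at protected sites.

A site is unprotected with $\ell\ge j$ in only $O(L(z,j))$ rounds. The sum of the interpolants over all rounds is therefore
$$\widehat\Gamma=\sum_{(z,j)}a_{z,j}T_{z,j},\qquad|a_{z,j}|=O(L(z,j)).$$

**Surviving switches.** By constraints 2 and 3, rounds with $\ell\ge j$ change the weight of a state at $(z,j)$ by $O(L(z,j))$ in total. After those rounds, $O(Q_j)$ options are alive. All later changes at level-$j$ sites therefore total $O(Q_j)$.

So each state at a calm site is chosen at least $(A-O(1))L(z,j)$ times, apart from deficits totalling $O(Q_j)$ at level $j$. The constant in $A-O(1)$ depends on neither $A$ nor $v_1$.

**Cancellation.** Start with $R_{-1}=0$. For $j=0,\dots,J$, put $R^*_j=R_{j-1}+\sum_za_{z,j}T_{z,j}$. Let $n_{z,j}=R_j^*(z)/\rho_j$, rounded to a nearest integer if the site is calm and left unrounded otherwise. Set
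$$R_j=R_j^*-\sum_zn_{z,j}T_{z,j}.$$
Inductively, $R_j$ is supported in $[0,1]$ and satisfies $|R_j|\le\rho_j/2$. Hence $|n_{z,j}|=O(L(z,j))$. No level-$J$ site is calm, so $R_J=0$ and $\widehat\Gamma=\sum n_{z,j}T_{z,j}$.

Flipping a chosen switch at $(z,j)$ adds $T_{z,j}$ or $-T_{z,j}$ to the accumulated function, according to its state, and leaves the cost unchanged. For large $A$, flips cancel all terms at calm sites except for the deficits.

Since $\|T'_{z,j}\|_1=2\rho_j$, the deficits leave error $O(\sum_j\rho_jQ_j)=O(H)$. At the other sites, $V\ge v_1$ and $|n_{z,j}|=O(1)$. They leave error $O(\sum_j\Delta_j)=O(H)$. ∎

### A.5 Proof of Theorem 2

Lemmas 3 and 4 give an integral solution $x$ with $\operatorname{cost}(x)+\operatorname{err}(x)\le\mathrm{LP}(d)+O(H)$. Convert its points back to effectiveness values. Sort these values and the villagers in decreasing order, pad the shorter list with zeros, and match by rank.

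The total absolute difference of matched values equals the integral of the absolute difference of their tail counts. This is at most $\operatorname{err}(x)$. Give the two targets of each original unit the villagers matched to its two tuples. The total shortfall is at most $\operatorname{cost}(x)+\operatorname{err}(x)+2$. ∎

### A.6 Proof of Theorem 1

Consider a valid profile with level $u$ and attacked target $i^*$. It has $c_i\ge d_i(u)$ for all $i$, with equality at $i^*$. Thus $\mathrm{LP}(d(u))\le e^{\mathrm p}r^{\mathrm p}$. Call a level with this property *feasible*. Feasibility is preserved as $u$ increases.

Enumerate $i^*$. The levels in $[\max_iP^{\mathrm a}_i,R^{\mathrm a}_{i^*}]$ with at most $q$ marginal targets form $O(n)$ closed intervals. For each interval whose right endpoint is feasible, binary search finds $u_-\le u_+$ in it such that:

- $u_+$ is feasible;
- every feasible level of the interval is at least $u_-$;
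- $d_i(u_-)-d_i(u_+)\le1/n$ for all $i$.

Cover the marginal targets at level $u_+$ entirely with rangers, using coverage at most $2\beta q$. Apply Theorem 2 to the other demands, and cover its shortfalls with rangers. One more unit of coverage meets all demands $d_i(u_-)$.

Remove resources from $i^*$ until their total effectiveness is at most $d_{i^*}(u_-)$, and restore equality with at most $\beta$ additional ranger coverage. Now $i^*$ is a best response. Its coverage is at least that of any valid profile whose attacked target is $i^*$ and whose level lies in this interval. Tie-breaking can only help the defender.

Return the best profile found. If none is found, no comparison profile exists, and any valid profile will do. ∎

## B Missing Proofs in Section 5

**Proof of Corollary 3.** An interval of length $z$ in $[0,1]$ is empty with probability at most $e^{-mz/\varphi}$. The gap containing a fixed point thus has expected length at most $2\varphi/m$. Integrating over the point gives $\mathbb E\,m\sum_i\gamma_i^2\le2\varphi$.

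The last term of $\Lambda$ has expectation at most $1+2\varphi$. Hence $\mathbb E\Lambda\le3+4\varphi$, and Jensen's inequality finishes the proof. The parameter $\Lambda$ does not depend on the payoffs or demands. ∎

**Proof of Corollary 4.** When all items are assigned, total overflow equals total size minus total capacity plus total shortfall. Apply Theorem 2, and place unused items arbitrarily. This cannot increase the shortfall. ∎

**Proof of Theorem 5.** Reduce from 3-Partition (Garey and Johnson 1979). Its input is a list $a_1,\dots,a_{3z}\in(T/4,T/2)$ of integers with sum $zT$, and the question is whether it splits into triples of sum $T$. Put $F=3z^2$, $M=zT+1$ and $N=M2^{F+2}$.

Create villagers of value $2FN+a_t$, and filler villagers of value $(2F+f-1)N+M2^f$ for $f=1,\dots,F$. Create $z$ targets of demand $6FN+T$. Divide the fillers into consecutive triples, and create one target per triple whose demand is its sum. Finally, divide all values and demands by $10FN$.

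The values lie in $[1/5,3/10]$ and the demands in $[3/5,1]$. Gaps have length $O(1/m)$, and $O(m)$ pairs of positions lie within distance $1/m$. So $\Lambda=O(1)$.

Take no rangers, and zero-sum payoffs with $R^{\mathrm a}_i=d_i$ and $P^{\mathrm a}_i=d_i-1$. The defender achieves utility $0$ exactly when all demands are met. Such a profile has no marginal target.

Total supply equals total demand, so each demand must be met exactly. Before scaling, residues modulo $N$ force each filler target to take its own three fillers. They also force every other target to take numbers $a_t$ summing to $T$. The demands can therefore be met exactly when the 3-Partition instance has a solution. ∎
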